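# The other roots of the multiply robust estimating equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiply robust (MR) dose-response estimator built from $p$ working models is defined by an equation with order $n^p$ roots, at most one of which gives positive weights. We determine what the other roots estimate. The histogram of their estimates converges to an explicit mixture of Cauchy laws, even when correct models are included. The best of them has effective sample size of exact order $\log n$, locally in general and globally under a smoothness condition. It follows that a root with a finite probability limit need not be consistent under a correct outcome model. A consistent root nevertheless exists, whether or not the positive root does.

## 1 Introduction

Multiply robust estimators combine several propensity score models and several outcome regression (OR) models, with the aim of remaining consistent when any one is correct. Han and Wang (2013) constructed such an estimator by empirical likelihood. Naik, McCoy and Graham (2016), henceforth NMG, extended it to multivalued treatments using generalised propensity score (GPS) models. Related constructions are studied by Chan and Yam (2014) and Li, Gu and Liu (2020).

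The weights depend on a Lagrange multiplier, and the equation for this multiplier has many roots. Following Han and Wang, Lemma 6 of NMG states that under a correct OR model any root with a finite probability limit gives a consistent estimator. Han (2014) and Theorem 7 of NMG instead select the root with positive weights. Work on misspecified empirical likelihood (Schennach, 2007; Ghosh and Chaudhuri, 2019) also concerns the positive root. We know of no description of the estimates produced by the remaining roots.

This paper makes two main contributions. First, we find the limit law of the estimate at a typical root. Second, we show that the effective sample sizes of roots with negative weights take every order from $1$ to $\log n$, and we give conditions under which no larger order occurs. Both results allow the working models to be fitted to the same data by any convergent method. The second shows that Lemma 6 of NMG needs further hypotheses. It also yields an MR root without assuming, as their proof of Theorem 7 does, that the limiting criterion has an interior minimiser.

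Our algebraic starting point is known. The roots are critical points of a product of affine functions, which Varchenko (1995) counted and associated with orthogonal vectors. Theorem 2(a) below is a case of the determinantal representation of Kummer and Vinzant (2019, Theorem 3.1). The change of variables in Lemma 6 below is akin to Boole's identity and its extension by Aomoto and Forrester (2000). Cauchy limits for sums of reciprocals at a fixed point are classical (see Aizenman and Warzel, 2015), and Pemantle and Rivin (2013) study the locations of critical points of random polynomials. The difficulty here is that the estimate depends on the position of a data-dependent root at scale $1/n$.

Section 2 sets out the estimator and our assumptions. Section 3 states and proves the results, Section 4 illustrates them, and Section 5 concludes. Two lemmas are proved in the appendix.

## 2 Multiply robust estimation

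Let $(Y_i,D_i,X_i)$, $i=1,\dots,n$, be independent copies of an outcome, a dose and a covariate vector. The estimator treats each dose separately, so we fix a dose $d$ and label the units that received it $1,\dots,m$. Under the usual identifying conditions the average potential outcome is $\mu=\mathbb E\,a(X)$, where $a(x)=\mathbb E(Y\mid X=x,D=d)$.

Let $h(x;\alpha,\beta)\in\mathbb R^p$ stack the $J$ GPS models and $K$ OR models at dose $d$, with $p=J+K$. Put $\gamma=(\alpha,\beta,c)$ and $g(x;\gamma)=h(x;\alpha,\beta)-c$. The estimate $\hat\gamma$ consists of the fitted parameters and the mean of the fitted $h$ over all $n$ units. With $g_i=g(X_i;\hat\gamma)$, a *root* is a solution $\rho\in\mathbb R^p$ of
$$\sum_{i=1}^m\frac{g_i}{1+\rho^Tg_i}=0.\tag{1}$$
Each root gives weights and an estimate,
$$w_i=\frac1{m(1+\rho^Tg_i)},\qquad \hat\mu(\rho)=\sum_{i=1}^m w_iY_i,$$
and (1) implies $\sum w_i=1$ and $\sum w_ig_i=0$. A root is *positive* if all its weights are positive. By convexity there is at most one such root.

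We assume the following throughout.

- **(A1)** $\mathbb P(D=d)>0$. Given $D=d$, the density $f$ of $X$ is continuous and positive on a bounded connected open set $\mathcal X$, and zero elsewhere. The law of $Y$ given $X=x$ and $D=d$ is non-degenerate and weakly continuous in $x$, and $\mathbb E(Y^4\mid D=d)<\infty$.
- **(A2)** $\hat\gamma\to\gamma_*$ in probability, and $g$ is real analytic near $\overline{\mathcal X}\times\{\gamma_*\}$. The constant $1$ and the components of $g(x):=g(x;\gamma_*)$ are linearly independent on $\mathcal X$.
- **(A3)** With probability tending to one (w.h.p.), the points $0,g_1,\dots,g_m$ are in general position: any $p+1$ of them are affinely independent.

No model is assumed correct, and $X$ may be scalar whatever the value of $p$.

We argue conditionally on $m$. From now on, expectations over a single unit $(X,Y)$ are conditional on $D=d$. We write $L_\rho(x)=1+\rho^Tg(x)$, and $\Gamma$ denotes a sufficiently small closed ball about $\gamma_*$. A nonzero analytic function vanishes only on a null set, so general position holds almost surely for each fixed $\gamma\in\Gamma$. All nets below have polynomially many points in $m$.

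We use the following weak-type inequality (Stein, 1970). For $\varphi\in L^1(\mathbb R)$, the set on which its Hardy–Littlewood maximal function or its maximal truncated Hilbert transform exceeds $M$ has measure at most $C\|\varphi\|_1/M$. The corresponding averages and truncated transforms converge almost everywhere.

## 3 The roots of the MR equation

**Definition 1** (Effective sample size and root histogram). The effective sample size of a root is $\mathrm{ESS}(\rho)=1/\sum_iw_i^2$. The root histogram $\nu_m$ is the empirical distribution of $\hat\mu(\rho)$ over all roots.

We begin with an exact description of $\nu_m$. For an $m\times p$ matrix $Z$, let $\wedge Z$ be its vector of $p\times p$ minors, in a basis $e_S$ indexed by the $p$-subsets of units. The Cauchy–Binet formula gives $\langle\wedge Z,\wedge Z'\rangle=\det(Z^TZ')$. The vectors $\wedge Z$ with $\mathbf 1^TZ=0$ span a space $\mathcal H$ of dimension $N=\binom{m-1}p$.

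For $T=\{t_0<\dots<t_p\}$, let $\mu_T$ be the intercept of the affine function interpolating $(g_i,Y_i)_{i\in T}$. Define
$$\partial_T=\sum_{l=0}^p(-1)^le_{T\setminus t_l},\qquad \Lambda=\frac1m\sum_T\mu_T\,\partial_T\partial_T^T .$$

**Theorem 2.** *Suppose that $m>p$ and general position holds.*

*(a) There are exactly $N$ roots. Their estimates are the eigenvalues of $\Lambda$ on $\mathcal H$, and $\Lambda$ vanishes on $\mathcal H^\perp$.*

*(b) The least squares intercept from regressing $Y_i$ on $g_i$ equals $\sum_\rho\kappa(\rho)\hat\mu(\rho)$. With $\bar g=m^{-1}\sum g_i$, the coefficients are*
$$\kappa(\rho)=\frac{\det(\sum w_ig_ig_i^T)^2}{\det\{\sum(g_i-\bar g)(g_i-\bar g)^T\}\,\det(\sum w_i^2g_ig_i^T)}\ \ge0,$$
*and they sum to one.*

*Proof.* The hyperplanes $1+\rho^Tg_i=0$ cut out $N$ bounded cells (Buck, 1943). Each contains a minimiser of $-\sum\log|1+\rho^Tg_i|$, which is a root.

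Let $\mathbf g$ have rows $g_i^T$. For a root put $W=\operatorname{diag}(w_i)$ and $Z=W\mathbf g$, so that $0\ne\wedge Z\in\mathcal H$. For two distinct roots,
$$m\sum_i w_iw_i'g_ig_i^T(\rho-\rho')=\sum_i(w_i'-w_i)g_i=0,$$
so $\langle\wedge Z,\wedge Z'\rangle=0$. Hence there are exactly $N$ roots, and they give an orthogonal basis of $\mathcal H$.

For any matrix $Z'$ we have $\langle\partial_T,\wedge Z'\rangle=\det(\mathbf 1,Z')_T$. This vanishes when $\mathbf 1$ is a column of $Z'$, so $\partial_T\in\mathcal H$. Cramer's rule gives $\mu_T=\det(Y,\mathbf g)_T/\det(\mathbf 1,\mathbf g)_T$. Since $\mathbf 1=mW(\mathbf 1+\mathbf g\rho)$, it follows that $\mu_T\det(\mathbf 1,Z)_T=m\det(WY,Z)_T$. Therefore
$$\langle\wedge Z',\Lambda(\wedge Z)\rangle=\det\{(\mathbf 1,Z')^T(WY,Z)\}=\hat\mu(\rho)\det(Z'^TZ),$$
where we used $\mathbf 1^TZ=0$. This proves (a).

Let $Z_0$ have rows $(g_i-\bar g)^T$. The Rayleigh quotient of $\Lambda$ at $\wedge Z_0\in\mathcal H$ is the average of the $\mu_T$ with weights proportional to $\det(\mathbf 1,\mathbf g)_T^2$. By Cauchy–Binet and Cramer's rule this is the least squares intercept, a formula due to Jacobi. Expanding $\wedge Z_0$ in the orthogonal basis gives (b). ∎

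### 3.1 A typical root

**Definition 3** (Vertices and the limit law). For $\mathbf x=(x_1,\dots,x_p)\in\mathcal X^p$, let $G$ have columns $g(x_i)$. If $G$ is invertible, put $v=-G^{-T}\mathbf 1$, so that $L_v(x_i)=0$ for all $i$. If also $\nabla L_v(x_i)\ne0$ for all $i$, we call $\mathbf x$ *regular* and $v$ its *vertex*. For $r=\lambda^Tg(X)+\lambda_0Y$ define
$$A(\rho,r)=\lim_{\epsilon\downarrow0}\mathbb E\Big[\frac r{L_\rho(X)};\,|L_\rho(X)|>\epsilon\Big],\qquad B(\rho,r)=\lim_{\epsilon\downarrow0}\frac{\pi}{2\epsilon}\,\mathbb E\big[|r|;\,|L_\rho(X)|\le\epsilon\big].$$
Draw $p$ independent units, form their vertex $v$ and $b=G^{-T}(Y_1,\dots,Y_p)^T$, and put $r=Y-b^Tg(X)$. Let $\nu$ be the average, over these $p$ units, of the Cauchy law with location $A(v,r)$ and scale $B(v,r)$.

**Theorem 4.** *The root histogram $\nu_m$ converges weakly to $\nu$ in probability. The law $\nu$ has a positive density on $\mathbb R$ and no finite mean. In particular, for every $\epsilon_n\to0$, the proportion of roots with $|\hat\mu(\rho)-\mu|\le\epsilon_n$ tends to zero in probability.*

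We first check that $\nu$ is well defined, beginning with the fact that almost every tuple is regular. Fix the $x_j$, $j\ne i$, with linearly independent $g(x_j)$. Their equations confine $v$ to a line $\rho'+\tau\rho''$. With $L''=\rho''^Tg$,
$$\nabla L_v(x_i)=\{(L''\nabla L_{\rho'}-L_{\rho'}\nabla L'')/L''\}(x_i).$$
The numerator is analytic. It is not identically zero, since otherwise $L_{\rho'}/L''$ would be locally constant, contrary to (A2).

Differentiating $L_v(x_i)=0$ gives $g(x_i)^Tdv=-\nabla L_v(x_i)^Tdx_i$. Near a regular tuple we may therefore replace one coordinate of each $x_i$ by the $p$ coordinates of $v$. Writing $\zeta$ for the remaining coordinates, we obtain a chart $(v,\zeta)$ that depends smoothly on $\gamma$. In particular, $v$ has a density.

For $\rho=-u/t$ with $|u|=1$ we have $L_\rho=(t-U)/t$, where $U=u^Tg(X)$ has a density. Thus $A$ and $B$ exist for almost every $t>0$, as multiples of a Hilbert transform and of a Lebesgue density. This holds for all rational $(\lambda,\lambda_0)$ at once, and extends to all $(\lambda,\lambda_0)$ by linearity and the triangle inequality.

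Finally, suppose $L_\rho(x)=0$ and $\nabla L_\rho(x)\ne0$ at some $x\in\mathcal X$. For any neighbourhood $V$ of $x$, a change of variables gives
$$\mathbb P\{X\in V,\ L_\rho(X)\in I\}\ge c_0|I|\quad\text{for intervals }I\subset[-c_0,c_0],\tag{2}$$
with $c_0>0$ stable under small changes of $\rho$ and $\gamma$. The function $x\mapsto\mathbb E(|r|\mid X=x)$ is lower semicontinuous, so $B(v,r)>0$ whenever it is positive at some $x_i$. By (A1) this applies to $r=Y-b^Tg(X)$, which gives the stated properties of $\nu$.

In the next two lemmas $\hat\gamma$ is replaced by a deterministic sequence $\gamma_m\to\gamma_*$. For any $\rho$, root or not, put
$$(\xi(\rho),\chi(\rho))=\frac1m\sum_{j>p}\frac{(g_j,Y_j)}{1+\rho^Tg_j}.$$

**Lemma 5.** *Every subsequence has a further subsequence along which, for almost every $\rho$, $(\xi(\rho),\chi(\rho))$ converges in law. In the limit, $\lambda^T\xi+\lambda_0\chi$ is Cauchy with location $A(\rho,r)$ and scale $B(\rho,r)$, where $r=\lambda^Tg(X)+\lambda_0Y$.*

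The proof is in the appendix. The next step transfers this statement from a fixed $\rho$ to the roots.

**Lemma 6.** *The mean measure $\mathbb E\nu_m$ converges weakly to $\nu$.*

*Proof.* We work along a subsequence given by Lemma 5. Let $\phi\ge0$ be bounded and continuous. Since both measures have mass one, it suffices to prove $\liminf\mathbb E\int\phi\,d\nu_m\ge\int\phi\,d\nu$.

At a root put $H=\sum_iw_i^2g_ig_i^T$, and let $H_S$ be the same sum over a $p$-subset $S$. Cauchy–Binet gives $\sum_S\det H_S=\det H$. Take $S=\{1,\dots,p\}$ and $q(\rho)=\det H_S/\det H$. By exchangeability and $\binom mp\ge N$,
$$\mathbb E\int\phi\,d\nu_m\ \ge\ \mathbb E\sum_\rho q(\rho)\,\phi\{\hat\mu(\rho)\}.\tag{3}$$

Restrict $(X_1,\dots,X_p)$ to a compact box in a chart $(v,\zeta)$, on which its density $f_\gamma(v,\zeta)$ is jointly continuous. Fix $\zeta$ and the units $j>p$, and define
$$\omega(v,\xi)=-G(v)^{-1}\xi,\qquad \psi(v,\xi)=G(v)^{-T}(1/\omega_1,\dots,1/\omega_p)^T.$$
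A point $\rho$ is a root exactly when $w_i=\omega_i(v,\xi(\rho))$ for $i\le p$. Since $1+\rho^Tg_i=(\rho-v)^Tg_i$ for these $i$, the condition is
$$\rho=v+m^{-1}\psi(v,\xi(\rho)).\tag{4}$$
When it holds, $\hat\mu(\rho)=\chi(\rho)-b^T\xi(\rho)$.

We solve (4) for $v$ rather than for $\rho$. Let $O$ be the open set of $\rho$, within a slightly smaller box and off the hyperplanes of the units $j>p$, for which $1/M<|\omega_i(\rho,\xi(\rho))|<M$ for all $i$. For $\rho\in O$, both $\psi(\cdot,\xi(\rho))$ and its derivative are bounded on a fixed ball about $\rho$, with constants depending only on $M$ and the boxes. For large $m$, contraction therefore gives a smooth solution $v(\rho)=\rho+O(1/m)$.

At this solution $\partial\xi/\partial\rho=-m(H-H_S)$ and $\partial\psi/\partial\xi=H_S^{-1}$. Differentiating (4) gives
$$\{I+O(1/m)\}\,dv=H_S^{-1}H\,d\rho,\qquad\text{so that}\qquad q(\rho)\,\Big|\det\frac{dv}{d\rho}\Big|=1+O(1/m).$$
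Thus the Jacobian cancels the weight $q$. By the area formula, the box contributes to (3) at least
$$\{1+O(1/m)\}\iint\mathbb E\big[1_O(\rho)\,f_{\gamma_m}(v(\rho),\zeta)\,\Phi\big]\,d\rho\,d\zeta.$$
Here $\Phi$ is the average of $\phi(\chi-b^T\xi)$ over $Y_1,\dots,Y_p$, given the covariates with coordinates $(v(\rho),\zeta)$.

The sums $\xi$ and $\chi$ are now evaluated at a deterministic $\rho$. By (A1), the integrand is a non-negative lower semicontinuous function of $(v(\rho),\gamma_m,\xi,\chi)$, where we set $v(\rho)=\rho$ off $O$. Lemma 5, the portmanteau theorem and Fatou's lemma bound the lower limit below by the same integral with $v=\rho$, $\gamma=\gamma_*$ and the limiting $(\xi,\chi)$.

In that limit $\omega_i$ is Cauchy with positive scale, because $(G^{-1}g(x))_i=1$ at $x=x_i$. The restriction on the $\omega_i$ therefore disappears as $M\to\infty$, leaving the contribution of the smaller box to $\int\phi\,d\nu$. Finitely many disjoint chart boxes cover all but an arbitrarily small probability, and they remain disjoint for $\gamma$ near $\gamma_*$. Summing over them proves the lemma. ∎

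It remains to pass from the mean to the random measure, and from $\gamma_m$ to $\hat\gamma$. Fix a non-real $z$ and put $s_m(\gamma)=\binom mp^{-1}\operatorname{tr}\{\Lambda(\gamma)-z\}^{-1}$, with any undefined $\mu_T$ set to zero.

**Lemma 7.** *For every $\delta_m\to0$,*
$$\sup_{|\gamma-\gamma_*|\le\delta_m}\Big|s_m(\gamma)-\int\frac{\nu(dy)}{y-z}\Big|\to0\quad\text{in probability}.$$

The proof is in the appendix. By (A3) and Theorem 2, w.h.p. $s_m(\hat\gamma)$ differs from the Stieltjes transform of $\nu_m$ by $O(1/m)$. Convergence in probability of these transforms at every non-real $z$ implies weak convergence in probability. This completes the proof of Theorem 4. ∎

### 3.2 The best root with negative weights

Theorem 4 leaves room for exceptional roots. Let $\mathcal C$ be the open set of $\rho$ for which $L_\rho$ takes both signs on $\mathcal X$. It contains every vertex.

**Theorem 8.**

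*(a) For every compact $\mathcal K\subset\mathcal C$ there is a constant $C$ such that w.h.p. all roots in $\mathcal K$ have $\mathrm{ESS}\le C\log m$.*

*(b) For every vertex $\rho_0$ and every $\eta>0$ there are $\delta,c>0$ with the following property. For any integer sequence $1\le k\le\delta\log m$, w.h.p. some root within $\eta$ of $\rho_0$ has weights of both signs and $ck\le\mathrm{ESS}\le k$.*

*(c) Suppose that $f$ is Lipschitz on the whole space and $\partial g/\partial x$ has rank $p$ on $\overline{\mathcal X}$. Suppose also that some $\rho^\circ$ satisfies $L_{\rho^\circ}>0$ on $\overline{\mathcal X}$ and $\mathbb E(g/L_{\rho^\circ})=0$. Then there are $c,C>0$ such that w.h.p. the largest ESS among all non-positive roots lies between $c\log m$ and $C\log m$.*

The condition on $\rho^\circ$ holds if a GPS model is correct and bounded away from zero. In that case we take $L_{\rho^\circ}(x)=\mathbb P(D=d\mid X=x)/\mathbb P(D=d)$.

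**Proof of (a).** Let $\rho\in\mathcal C$. Since $\mathcal X$ is connected and the zero set of $L_\rho$ has empty interior, some ball in $\mathcal X$ contains points of both signs. Join small neighbourhoods of two such points by parallel segments. As $L_\rho$ is Lipschitz, each segment spends length at least a constant times $s$ in $\{|L_\rho|\le s\}$, for small $s$.

By compactness, $\mathbb P(|L_\rho|\le s)\ge cs$ for small $s$, uniformly on $\mathcal K\times\Gamma$. Chernoff's bound on a net of mesh $m^{-2}$ now gives a constant $C'$ such that, w.h.p. for every $(\rho,\gamma)$, at least $\log m$ units have $|1+\rho^Tg_i|\le C'\log m/m$. Hence $\sum w_i^2\ge1/(C'^2\log m)$. ∎

**Proof of (b).** We look for a rare location at which $k$ hyperplanes on each of $2p$ sides hold a root away from all the hyperplanes.

*Constants.* Let $\rho_0$ be the vertex of $(x_1,\dots,x_p)$, and let $G_0$ bound $|g|$ on $\overline{\mathcal X}\times\Gamma$. Choose $\lambda>0$ and $\epsilon\le1/4$ such that $\sum_iy_iy_i^T\succeq\lambda I$ whenever $|y_i-g(x_i)|\le\epsilon$ for all $i$. Decrease $\epsilon$ so that
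$$C_0\epsilon\le\lambda/(36G_0),\qquad\text{where } C_0=2p(1+G_0)+1.$$
Take disjoint balls $V_i\ni x_i$ on which $|g(x;\gamma)-g(x_i)|\le\epsilon$ for $\gamma\in\Gamma$.

Consider $\rho_t=\rho_0/t$ for $|t-1|\le\tau$. At parameter $\gamma$ we have $L_{\rho_t}=(t-U)/t$, where $U=-\rho_0^Tg(X;\gamma)$. Take $\tau$ and $\Gamma$ so small that $|\rho_t-\rho_0|\le\eta/2$ and (2) holds for each $V_i$, with a common $c_0\le1$.

By the weak-type inequality there is an $M$ such that, for each $\gamma\in\Gamma$, a set of $t$ of measure at least $\tau$ satisfies
$$\mathbb P(|L_{\rho_t}|\le s)\le Ms,\qquad\big|\mathbb E[g/L_{\rho_t};\,|L_{\rho_t}|>s]\big|\le M\qquad\text{for all }s>0.$$
For each $\gamma$ in a net of mesh $m^{-2}$, select $\lfloor\tau\sqrt m/2\rfloor$ such values of $t$, spaced at least $m^{-1/2}$ apart.

*Distant units.* Put $\ell_j=m(1+\rho_t^Tg_j)$ and $R=\delta\log m$, with $\delta\le1$. The first bound above gives $m\,\mathbb E[\ell_1^{-2};|\ell_1|>R]\le2M/R$. Each of the two sums below thus has bounded mean, summands $O(1/R)$ and variance $O(1/R)$. Bernstein's inequality gives $C_1\ge1$, independent of $\delta$, such that w.h.p. for all selected $(\gamma,t)$,
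$$\Big|\sum_{|\ell_j|>R}\frac{g_j}{\ell_j}\Big|+\sum_{|\ell_j|>R}\frac R{\ell_j^2}\le\frac{C_1}\delta.\tag{5}$$

*Nearby units.* Put $\theta=\epsilon\delta/C_1$. Call $t$ *good* if the slab $|\ell|\le R$ contains exactly $2pk$ units, with $k$ in each of the $2p$ sets
$$\{X\in V_i,\ \pm\ell\in[\theta k,(1+\epsilon)\theta k]\}.$$
Suppose first that the sample size is Poisson with mean $m$. Each of these sets has expected count at least $c_0\epsilon\theta k$, and the slab has expected count at most $MR$. Since $k!\le k^k$ and $k\le R$, the probability that $t$ is good is at least
$$e^{-MR}(c_0\epsilon\theta)^{2pR}.$$
As $\delta\log(1/\delta)\to0$, we may fix $\delta$ so that this exceeds $m^{-1/4}$.

The slabs for different selected $t$ are disjoint, so these events are independent. No $t$ is good with probability at most $\exp(-cm^{1/4})$. Conditioning the sample size to equal $m$ multiplies this by $O(\sqrt m)$. Thus w.h.p. every net point has a good $t$.

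*The root.* At a good $t$ consider $F(z)=-\sum_j\log|\ell_j+z^Tg_j|$ on the ball $|z|\le\theta k/(2G_0)$. There $|z^Tg_j|\le\theta k/2\le|\ell_j|/2$ for every $j$. So $F$ is smooth, and the nearby units alone give
$$\nabla^2F\succeq\frac{\lambda}{9\theta^2k}I.$$
For a nearby unit in $V_i$, the vector $g_j/|\ell_j|$ lies within $(1+G_0)\epsilon/(\theta k)$ of $g(x_i)/(\theta k)$. Pairing units of opposite sign and using (5), we obtain $|\nabla F(0)|\le C_0\epsilon/\theta$. On the boundary of the ball, the outward derivative of $F$ is therefore at least
$$\frac1\theta\Big(\frac\lambda{18G_0}-C_0\epsilon\Big)\ge\frac\lambda{36G_0\theta}>0.$$

Hence $F$ has an interior minimiser $z$, and $\rho_t+z/m$ is a root with weights $w_j=1/(\ell_j+z^Tg_j)$. The nearby weights take both signs and have modulus between $1/(3\theta k)$ and $2/(\theta k)$. The others have modulus at most $2/|\ell_j|$. By (5),
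$$\frac2k\le\frac{2p}{9\theta^2k}\le\sum_jw_j^2\le\frac{8p}{\theta^2k}+\frac{4C_1}{\delta R}\le\frac Ck.$$
Replacing the nearest net point by $\hat\gamma$ changes each $g_j$ by $O(m^{-2})$, each $\ell_j$ by $O(m^{-1})$ and $\nabla F(0)$ by $o(1)$. The argument is unaffected, and (b) follows. ∎

**Proof of (c).** The lower bound follows from (b). For the upper bound, we show that a non-positive root with large ESS must lie in a fixed compact subset of $\mathcal C$.

Let $|u|=1$ and $U=u^Tg(X;\gamma)$. By the rank condition, a finite partition of unity and a change of variables, the measure $\mathbb E[(1,g);U\in\cdot\,]$ has a density that is uniformly Lipschitz and depends continuously on $(u,\gamma)$. The principal value
$$\Psi(u,t,\gamma)=\mathrm{p.v.}\,\mathbb E\{(1,g)/(t-U)\}$$
is therefore continuous.

Put $\epsilon=M\log m/m$ with $M\ge1$, and $\psi(s)=s/\max(s^2,\epsilon^2)$. Then $\mathbb E\{(1,g)\psi(t-U)\}=\Psi+O(\epsilon)$. The terms $(1,g_i)\psi(t-U_i)/m$ have size and total variance $O\{1/(M\log m)\}$. Bernstein's inequality on a net of mesh $m^{-3}$ shows that w.h.p. their sum is within $CM^{-1/2}$ of $\Psi$, and that at most $CM\log m$ units have $|t-U_i|\le\epsilon$. These bounds are uniform in $u$, $\gamma$ and bounded $t$, and $C$ does not depend on $M$.

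A non-positive root has the form $\rho=-u/t$ with $0<t<\max_iU_i$, and $w_i=t/\{m(t-U_i)\}$. This weight equals $t\psi(t-U_i)/m$ when $|t-U_i|>\epsilon$, and otherwise differs from it by at most $|w_i|$. Since $\sum w_i(1,g_i)=(1,0)$, the Cauchy–Schwarz inequality gives
$$|t\Psi(u,t,\gamma_*)-(1,0)|\le CM^{-1/2}+C\Big(\frac{M\log m}{\mathrm{ESS}}\Big)^{1/2}+o_p(1),\tag{6}$$
uniformly over such roots.

Let $\mathcal Z$ be the compact set of $(u,t)$ with $0\le t\le\max_{\overline{\mathcal X}}u^Tg$ and $t\Psi(u,t,\gamma_*)=(1,0)$. On $\mathcal Z$ we have $t>0$, and $\rho=-u/t$ satisfies $\min_{\overline{\mathcal X}}L_\rho\le0$.

We claim that $\rho\in\mathcal C$. Otherwise $L_\rho$ has one sign, and monotone and dominated convergence give $L_\rho\ge0$, $\mathbb E(1/L_\rho)=1$ and $\mathbb E(g/L_\rho)=0$. It follows that
$$\mathbb E(L_{\rho^\circ}/L_\rho)=\mathbb E(L_\rho/L_{\rho^\circ})=1.$$
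Since $y+1/y>2$ for positive $y\ne1$, this forces $L_\rho=L_{\rho^\circ}$, contradicting $\min L_\rho\le0$.

Take a compact neighbourhood $\mathcal K\subset\mathcal C$ of $\{-u/t:(u,t)\in\mathcal Z\}$. Choose first $M$ and then $C'$ large. By (6) and compactness, w.h.p. every non-positive root with $\mathrm{ESS}\ge C'\log m$ lies in $\mathcal K$. Part (a) finishes the proof. ∎

### 3.3 Choosing a root

To turn effective sample sizes into rates we use the following condition. Write $\hat a$ for one of the fitted OR models and $\hat\eta$ for its mean over all $n$ units.

- **(B)** This model is correct, with $\sum_{i\le m}\{\hat a(X_i)-a(X_i)\}^2=O_p(1)$ and $\hat\eta-\mu=O_p(n^{-1/2})$. Given the covariates, the doses and $\hat\gamma$, the errors $e_i=Y_i-a(X_i)$, $i\le m$, are independent with mean zero. Their conditional variances and densities are uniformly bounded.

Conditioning on $\hat\gamma$ is harmless when the OR models are fitted on a separate sample, or on the units at the other doses. Only this subsection needs such a restriction.

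**Theorem 9.** *Under (B), let $\hat\rho$ be any root chosen as a function of $g_1,\dots,g_m$. Then $\mathrm{ESS}(\hat\rho)^{1/2}|\hat\mu(\hat\rho)-\mu|$ is bounded away from zero and infinity in probability. Moreover:*

*(a) Every vertex is the probability limit of a sequence of roots whose estimates are inconsistent.*

*(b) Choose the positive root if it exists and has $\mathrm{ESS}\ge\log m$, and otherwise choose a root of largest ESS. The resulting error is $O_p\{(\log n)^{-1/2}\}$.*

*(c) Under the conditions of Theorem 8(c), the best rate attainable by such a choice among the non-positive roots is exactly $(\log n)^{-1/2}$.*

*Proof.* The constraints on the weights give
$$\hat\mu(\hat\rho)-\mu=\sum w_ie_i+\sum w_i\{a(X_i)-\hat a(X_i)\}+(\hat\eta-\mu).$$
Each term is $O_p(|w|)$, by Chebyshev's inequality, Cauchy–Schwarz and $|w|\ge m^{-1/2}$ respectively.

Under the conditioning in (B), the weights and the last two terms are fixed. If independent variables have densities bounded by $C$, any linear combination with a unit coefficient vector has density bounded by $\sqrt2\,C$ (Rudelson and Vershynin, 2015). Hence $\mathbb P\{|\hat\mu(\hat\rho)-\mu|\le t|w|\}=O(t)$, which proves the first assertion.

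For (a), apply Theorem 8(b) with $k=1$ and let $\eta$ decrease to zero sufficiently slowly. For (b), apply it with $k=\lfloor\delta\log m\rfloor$. Part (c) follows from Theorem 8(c). ∎

Suppose instead that a GPS model is correct and bounded away from zero. Under the usual regularity conditions the positive root then exists w.h.p., has weights uniformly $O_p(1/m)$ and is consistent (Han, 2014; NMG, Lemma 5 and Theorem 7). The rule in (b) selects it w.h.p. That rule is therefore multiply robust, and its protection under a correct OR model requires no assumption about the positive root.

## 4 Illustrations

Take $m=3$, $p=1$ and $(g_1,g_2,g_3)=(-1,1,4)$. Equation (1) reduces to $6\rho^2+\rho-2=0$, with the following exact solutions.

| Root | Weights | $\kappa(\rho)$ |
|---|---|---|
| $1/2$ | $(2/3,\ 2/9,\ 1/9)$ | $108/133$ |
| $-2/3$ | $(1/5,\ 1,\ -1/5)$ | $25/133$ |

The $\kappa$-average of the two weight vectors is $(11,7,1)/19$. These are the least squares weights, as Theorem 2 requires.

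Next consider the simulation design of NMG, which has a uniform scalar covariate, normal errors, four doses, $p=4$ and $n=10000$. Some dose has $m\ge2500$, so in general position its equation has more than $10^{12}$ roots. Condition (A1) holds. So does (A2), provided the two incorrect fits converge to non-constant functions. Indeed, the OR models are polynomials of degrees one and two, the incorrect GPS model is entire and bounded on $\mathbb R$, and the correct one has complex poles. Subject to (A3), the root histogram therefore remains dispersed as $n\to\infty$, although both families contain a correct model.

In this design $\nu$ is centred at the truth. With a correct OR model, the residual in Definition 3 is
$$r=\mu L_v(X)+e-(e_1,\dots,e_p)G^{-1}g(X),\qquad e=Y-a(X).$$
When the errors are conditionally symmetric, reversing the signs of $e_1,\dots,e_p$ reverses $A-\mu$ and preserves $B$. Hence $\nu$ is symmetric about $\mu$, and by Theorem 4 the median of all $N$ estimates is consistent.

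## 5 Conclusions

The MR equation has $\binom{m-1}p$ roots. An explicit weighted average of their estimates is the regression estimator, yet a typical one has an error of constant order, governed by a Cauchy mixture. Exceptional roots with negative weights are consistent under condition (B), at rate $(\log n)^{-1/2}$.

Convergence of the multiplier is therefore no guarantee of consistency, whereas the effective sample size determines the order of the error. In the setting of Theorem 9(c), the root found by Han's convex algorithm is the only one that can converge at a polynomial rate.

## Appendix

### Proof of Lemma 5

Fix a unit vector $u$ and $(\lambda,\lambda_0)$. Put $U_m=u^Tg(X;\gamma_m)$ and $r_m=\lambda^Tg(X;\gamma_m)+\lambda_0Y$, with limits $U$ and $r$. For integrable $V$, let $\varphi_{m,V}$ and $\varphi_V$ be the densities of $\mathbb E[V;U_m\in\cdot\,]$ and $\mathbb E[V;U\in\cdot\,]$.

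We have $\varphi_{m,V}\to\varphi_V$ in $L^1$. To see this, note that $\nabla U\ne0$ almost everywhere. So $\mathbb E(V\mid X=x)f(x)$ is an $L^1$ limit of finite sums of continuous functions, each supported in a box on which some partial derivative of $U$ stays away from zero. On each box the claim follows by a change of variables, because $U_m\to U$ in $C^1$. Taking image measures does not increase the $L^1$ approximation error.

Let $\epsilon=1/m$ and $Q(s,r)=e^{ir/s}-1-i(r/s)1\{|s|>1\}$. Then $\int|Q|\,ds\le4+r^2$ and $\int Q\,ds=-\pi|r|$. Also,
$$m\,\mathbb E\big[e^{i\epsilon r_m/(t-U_m)}-1\big]=i\int_{|t-s|>\epsilon}\frac{\varphi_{m,r_m}(s)}{t-s}\,ds+\mathbb E\Big[\frac1\epsilon Q\Big(\frac{t-U_m}\epsilon,r_m\Big)\Big].$$
Since $\varphi_{m,r_m}\to\varphi_r$ in $L^1$, the weak-type inequality shows that the first term converges in measure to $i\,\mathrm{p.v.}\!\int\varphi_r(s)(t-s)^{-1}ds$.

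The second term converges to $-\pi\varphi_{|r|}(t)$ in $L^1(dt)$. Indeed, $Q(\cdot,r_m)\to Q(\cdot,r)$ in mean $L^1$ norm. The limit can be approximated in that norm by finite sums $\sum_l1_{E_l}Q_l(\cdot)$, and the approximation error bounds the resulting error in $L^1(dt)$. Each summand contributes the convolution of $\epsilon^{-1}Q_l(\cdot/\epsilon)$ with $\varphi_{m,1_{E_l}}$, which tends to $(\int Q_l)\varphi_{1_{E_l}}$.

Consequently the characteristic function of $m^{-1}\sum_{j>p}(g_j,Y_j)/(t-u^Tg_j)$ converges locally in measure, jointly in $(u,t,\lambda,\lambda_0)$. Along a subsequence it converges almost everywhere. For almost every $(u,t)$ the limit is continuous in $(\lambda,\lambda_0)$ and equals one at the origin. Lévy's continuity theorem, whose proof needs only almost everywhere convergence, gives convergence in law. Multiplying by $t$ and putting $\rho=-u/t$ yields the characteristic function $\exp\{iA(\rho,r)-B(\rho,r)\}$. ∎

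### Proof of Lemma 7

A real symmetric rank-one perturbation of norm $t$ changes the trace of a resolvent by at most $C_z\min(1,t)$. This follows from eigenvalue interlacing and the resolvent identity. With $v_S$ and $b_S$ formed from the units in $S$ at parameter $\gamma$,
$$\Lambda_{SS}=\frac1m\sum_{j\notin S}\mu_{S\cup j},\qquad\mu_{S\cup j}=\frac{Y_j-b_S^Tg_j}{1+v_S^Tg_j}.$$
The off-diagonal entries are $\pm\mu_{S\cup S'}/m$ if $|S\cup S'|=p+1$, and zero otherwise.

*Restriction.* Fix $\epsilon>0$ and a compact, permutation-invariant set $\mathcal G$ of regular tuples with probability at least $1-\epsilon$. Set to zero the rows and columns of $\Lambda$ with $X_S\notin\mathcal G$, and let $\tilde s_m(\gamma)$ be the resulting transform. By the rank bound and the law of large numbers for U-statistics, w.h.p. $|s_m-\tilde s_m|\le C_z'\epsilon$ for all $\gamma$.

On $\mathcal G$, the vertex $v_S$ is bounded, is Lipschitz in $\gamma\in\Gamma$, and has a uniformly bounded density. Hence
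$$\mathbb P(X_S\in\mathcal G,\ |1+v_S^Ty|\le t)\le Ct\qquad\text{for all }y\in\mathbb R^p,\ t>0.\tag{7}$$
Indeed, for small $|y|$ the event is empty when $t<1/2$. Otherwise it confines $v_S$ to a slab of width $O(t)$.

Define
$$\Delta_j(\gamma)=\frac1N\sum_{S\not\ni j}1\{X_S\in\mathcal G\}\min\Big(1,\frac{m^{-3/4}}{|1+v_S^Tg_j|}\Big).$$
Given $X_j$, this is a U-statistic with kernel in $[0,1]$, and by (7) its mean is $O(m^{-3/4}\log m)$. Such a statistic obeys the Chernoff bound for a mean of $\lfloor(m-1)/p\rfloor$ independent terms (Hoeffding, 1963). It therefore exceeds $m^{-2/3}/2$ with probability at most $\exp(-cm^{1/3})$. It is also $O(m^{3/4})$-Lipschitz in $\gamma$. A net and the fourth moment condition show that the event
$$\mathcal E=\Big\{\max_i|Y_i|\le m^{1/4},\ \sup_{\gamma\in\Gamma}\max_j\Delta_j(\gamma)\le m^{-2/3}\Big\}$$
holds w.h.p.

*Concentration.* Take two samples in $\mathcal E$ that differ only on a set $I$ of units. The rows and columns whose index meets $I$ account for a perturbation of rank at most $2p|I|m^{-1}\binom mp$. The remaining difference is diagonal, with entries $m^{-1}\sum_{j\in I}(\mu_{S\cup j}-\mu'_{S\cup j})$ for $X_S\in\mathcal G$. For these $S$ we have $|\mu_{S\cup j}|/m\le Cm^{-3/4}/|1+v_S^Tg_j|$. Thus for every $\gamma\in\Gamma$,
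$$|\tilde s_m-\tilde s_m'|\le\frac{C|I|}m+C\sum_{j\in I}(\Delta_j+\Delta_j')\le C'|I|\,m^{-2/3}.$$

Cover $\{|\gamma-\gamma_*|\le\delta_m\}$ by polynomially many balls of radius $m^{-2p-5}$. The supremum and infimum over each ball of the real and imaginary parts of $\tilde s_m$ satisfy the same Lipschitz bound on $\mathcal E$, in the Hamming metric. By McShane's extension theorem they extend to all samples with the same Lipschitz constant and with absolute value at most $1/|\operatorname{Im}z|$. McDiarmid's bounded differences inequality puts each extension within $\epsilon$ of its mean, except with probability $2\exp(-cm^{1/3})$. So w.h.p. this holds for all the balls at once.

*The means.* Let $\gamma'$ be the centre of a ball. By (7), with probability $1-O(1/m)$ all the denominators $|1+v_S^Tg_j|$ with $X_S\in\mathcal G$ exceed $m^{-p-2}$ at $\gamma'$. On this event and $\mathcal E$, each corresponding $\mu_{S\cup j}$ varies over the ball by
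$$O(m^{1/4}\,m^{2p+4}\,m^{-2p-5})=O(m^{-3/4}).$$
Bounding row sums shows that the restricted matrix varies by $O(m^{-3/4})$ in operator norm. The means of the extensions are therefore within $o(1)$ of the corresponding parts of $\mathbb E\tilde s_m(\gamma')$, uniformly over the balls.

Lemma 6 holds for every sequence $\gamma_m\to\gamma_*$. With Theorem 2, it places $\mathbb E\tilde s_m(\gamma')$ within $C_z'\epsilon+o(1)$ of $\int(y-z)^{-1}\nu(dy)$, uniformly in $\gamma'$. Letting $\epsilon\downarrow0$ proves the lemma. ∎
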